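\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\Imag}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\title{A Four-Fifths Law for Leakage-Free Averages of Holdout\\ Covariance Estimators in the Inverse Wishart Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

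\begin{abstract}
The holdout estimator of an $n\times n$ covariance matrix avoids data leakage when its train set precedes its test set. For Gaussian data with a white inverse Wishart population matrix, Lamrani, Bongiorno and Potters found that the best test set has a size of order $\sqrt n$. The expected squared Frobenius error then exceeds that of the oracle by order $n^{-1/2}$. We determine how far this excess can be reduced by averaging, in the same model and with a limiting aspect ratio $q\in(0,1)$. Among all convex combinations of leakage-free holdout estimators with weights fixed in advance, the smallest excess is of exact order $n^{-4/5}$. It is attained by testing about $n^{1/5}$ observations against about $n^{3/5}$ subsamples of their past. If the train sets must be time intervals, the optimal order is $n^{-2/3}$. If each test observation has a single train set, as in walk-forward validation, the best possible gain over the holdout is asymptotically a factor of two. The proofs rest on a two-sided estimate, without logarithmic loss, for the fourth moments of the eigenvector overlaps of two samples that differ by few observations.
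\end{abstract}

\section{Introduction}

When the number of variables $n$ is comparable to the number of observations $t$, the eigenvalues of a sample covariance matrix must be corrected before it is used. The usual benchmark is the oracle, which keeps the sample eigenvectors and assigns to each of them its true variance. Random matrix theory gives the limit of this correction \citep{LP}, and nonlinear shrinkage estimates it from the data \citep{LW}.

Cross-validation (CV) pursues the same target without a spectral formula. It computes eigenvectors on a train set and measures their variances on a test set \citep{ADZ,Lam,Bartz}. A single split gives the holdout estimator, whose asymptotic efficiency was proved by \citet{Lam}. \citet{LBP} computed its expected error for Gaussian data and a white inverse Wishart population matrix. Their optimal test size is of order $\sqrt n$, and at this size their formula gives an excess error of order $n^{-1/2}$ over the oracle. \citet{LCB} extended the computation to rotationally invariant noise and, under a linear approximation, found the same scale.

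\citet{LBP} close with an argument in favour of the holdout: it can respect the order of time, whereas $k$-fold CV uses eigenvectors that have seen the future of the test data. The holdout is not the only procedure with this property. One may move the split forward, slide a window, or subsample the past, and average the resulting matrices. This raises the question of how much accuracy can be gained without leakage. Time-ordered averages have been used numerically \citep{BJ,BCL}, in a variant that averages eigenvalues of equal rank. We know of no earlier lower bound for leakage-free averages, nor of a proof that one of them improves on $n^{-1/2}$.

In this paper we answer the question in the model of \citet{LBP}, with $n/t\to q\in(0,1)$. We consider every convex combination, with weights that do not depend on the data, of holdout estimators whose train set precedes their test set. Theorems \ref{thm:main} and \ref{thm:two} give the following optimal values, where $\beta$ and $\sigma$ are explicit constants.

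\begin{center}
\begin{tabular}{lll}
\toprule
Leakage-free procedures & Smallest excess error & Test scale attaining it\\
\midrule
Single holdout \citep{LBP} & $\sim 2\beta\sigma\, n^{-1/2}$ & $n^{1/2}$\\
One train set per test observation & $\sim \beta\sigma\, n^{-1/2}$ & $n^{1/2}$\\
Train sets that are time intervals & $\asymp n^{-2/3}$ & $n^{1/3}$\\
Arbitrary train sets & $\asymp n^{-4/5}$ & $n^{1/5}$\\
\bottomrule
\end{tabular}
\end{center}

The square-root rule is therefore not forced by the order of time. On the other hand, none of these averages reaches the order $1/n$ of the Bayes estimator.

The gain comes from the instability of sample eigenvectors, which \citet{Bartz} identified as an obstacle to the theory of CV. Exchanging $d$ training observations spreads a typical eigenvector over about $d$ others. One test observation can then be reused in many bases, with weakly correlated errors. Mean squared overlaps between such bases have been computed for samples that differ by a positive fraction of their observations \citep{BBP,RTB}, and the sensitivity of the top eigenvector to resampling was studied by \citet{Wang}. We need fourth moments, summed over the whole spectrum, for $d=o(n)$, and we derive them in Proposition \ref{prop:overlap}. Averaging an unstable procedure over subsamples is the idea of bagging \citep{Breiman}, and the martingale structure of forward validation is that of \citet{BKL}.

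Section \ref{sec:def} introduces the model and the estimators. Section \ref{sec:error} expresses the error of a leakage-free average through eigenvector overlaps, estimates these overlaps, and optimizes the split.

\section{Definitions}\label{sec:def}

\subsection{Multivariate distributions}

For a symmetric $n\times n$ matrix, let $\tau(\bm A)=\Tr(\bm A)/n$ and $\|\bm A\|^2=\tau(\bm A^2)$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The integers $t$ and $t^*$ satisfy $n/t\to q\in(0,1)$ and $n/(t^*-n)\to p\in(0,\infty)$. With $\nu=t^*-n-1$, the population matrix is $\Sig=\nu\bm W^{-1}$, where $\bm W$ is Wishart with $t^*$ degrees of freedom and scale $\Id$. Given $\Sig$, the observations $\bm x_1,\dots,\bm x_t$ are i.i.d.\ $\mathcal N(\bm 0,\Sig)$.
\end{assumption}

Expectations are over both $\Sig$ and the data. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $p$ and $q$. All statements are for $n$ large enough.

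For $I\subset[t]=\{1,\dots,t\}$, let $\bm X_I$ have columns $\bm x_r$, $r\in I$, and let $\bm S_I=\bm X_I\bm X_I^T$. We recall some standard Wishart facts \citep{Muirhead}. Given $\bm X_I$, the matrix $\Sig$ is inverse Wishart with mean
\begin{equation}\label{eq:post}
\bm M_I=\frac{\nu\Id+\bm S_I}{\nu+|I|}=\Id+\frac{1}{\nu+|I|}\sum_{r\in I}(\bm x_r\bm x_r^T-\Id).
\end{equation}
For a vector $\bm v$ determined by $\bm X_I$, the conditional law of $\bm v^T\Sig\bm v$ is that of
\begin{equation}\label{eq:invchi}
(\nu+|I|)\,\bm v^T\bm M_I\bm v\,/\,\chi^2_{\nu+|I|+2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mom}
\E\Sig=\Id,\qquad \E\|\Sig-\Id\|^2\to p,\qquad \E[\tau(\Sig)^2]\to1,\qquad \E[\tau(\Sig)^4]\le C.
\end{equation}

\begin{definition}
A set $I\subset[t]$ is \emph{large} if $|I|\ge t-n^{4/5}$.
\end{definition}

For $T\ge n$, the singular values of an $n\times T$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt T$ with probability at least $1-2e^{-u^2/2}$ \citep{DS}. Hence, for any given large set $I$, with probability at least $1-Ce^{-cn}$,
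\begin{equation}\label{eq:good}
\mathrm{Sp}(\Sig)\subset[c,C]\qquad\text{and}\qquad \mathrm{Sp}(\bm S_I)\subset[cn,Cn].
\end{equation}
We also use the escape theorem of \citet{Gordon}.

\begin{theorem}[Gordon]\label{thm:gordon}
Let $\mathcal K$ be a closed subset of the unit sphere of $\R^N$, and let $\bm g_k$ denote a standard Gaussian vector of $\R^k$. Suppose that $\vartheta=\E|\bm g_{N-n}|-\E\max_{\bm z\in\mathcal K}\bm g_N^T\bm z$ is positive. Then a uniformly distributed $n$-dimensional subspace meets $\mathcal K$ with probability at most $\frac72e^{-\vartheta^2/18}$.
\end{theorem}

\subsection{Covariance matrix estimation}

\subsubsection{Oracle estimator}

Let $\bm V_I$ be an orthogonal matrix of eigenvectors of $\bm S_I$. If $\bm S_I$ has repeated eigenvalues, any choice that is a measurable function of $\bm X_I$ is allowed. The map
\[
P_I(\bm A)=\bm V_I\,\diag(\bm V_I^T\bm A\bm V_I)\,\bm V_I^T
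\]
is an orthogonal projection of rank $n$ on the space of symmetric matrices, and it fixes $\bm M_I$. Applying \eqref{eq:invchi} to each eigenvector, and using $1\le\E\|\bm M_I\|^2\le\E\|\Sig\|^2$, we get for every $I$
\begin{equation}\label{eq:eth}
\E\|P_I(\Sig)-\bm M_I\|^2=\frac{2\,\E\|\bm M_I\|^2}{\nu+|I|-2}\asymp\frac1n .
\end{equation}

\begin{definition}
The oracle is $\bm\Xi^O=P_{[t]}(\Sig)$. The excess error of an estimator $\bm\Xi$ is
\[
\Ex(\bm\Xi)=\E\|\bm\Xi-\Sig\|^2-\E\|\bm\Xi^O-\Sig\|^2 .
\]
\end{definition}

Let $\bm M=\bm M_{[t]}$ be the Bayes estimator. Pythagoras' theorem, applied to the conditional expectation and then to $P_{[t]}$, gives
\begin{equation}\label{eq:pyth}
\Ex(\bm\Xi)=\E\|\bm\Xi-\bm M\|^2+\E\|\bm M-\bm\Xi^O\|^2 .
\end{equation}
By \eqref{eq:eth}, every estimator has $\Ex\ge c/n$, and $\bm M$ attains this order.

\subsubsection{Leakage-free cross-validation estimators}

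\begin{definition}
A \emph{leakage-free scheme} is a deterministic probability distribution $w$ on the pairs $(s,I)$ with $s\in[t]$ and $I\subset\{1,\dots,s-1\}$. Its estimator is
\[
\bm\Xi^w=\sum_{s,I}w(s,I)\,P_I(\bm x_s\bm x_s^T).
\]
The \emph{train sets} of $s$ are the sets $I$ with $w(s,I)>0$. We write $w_s=\sum_Iw(s,I)$ and $\Ex(w)=\Ex(\bm\Xi^w)$.
\end{definition}

The holdout with $m$ test observations puts weight $1/m$ on each pair $(s,[t-m])$ with $s>t-m$. Its train-test ratio, in the notation of \citet{LBP}, is $k=t/m$. Expanding windows, rolling windows and gaps between train and test sets are all covered by the definition. Our lower bounds extend by conditioning to schemes drawn at random independently of $\Sig$ and of the data.

\begin{definition}
The \emph{omission weight} of observation $r$ and the mean number of omissions are
\[
a_r=\sum_{(s,I):\,r\notin I}w(s,I),\qquad \bar b=\sum_{r=1}^ta_r=\sum_{s,I}w(s,I)\,(t-|I|).
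\]
The \emph{overlap} of two sets is
\[
\Gamma(I,J)=\frac1n\,\E\sum_{i,j=1}^n(\bm V_I^T\bm V_J)_{ij}^4 .
\]
\end{definition}

We have $0\le\Gamma(I,J)\le\Gamma(I,I)=1$. The absence of leakage implies
\begin{equation}\label{eq:causal}
a_r\ge w_1+\dots+w_r,\qquad\text{and in particular } a_t=1 .
\end{equation}

\section{Derivation of the Estimation Error for Leakage-Free Schemes}\label{sec:error}

\subsection{General schemes}

The error has two sources: observations that are missing from the train sets, and the noise of the test observations.

\begin{proposition}\label{prop:error}
Uniformly over leakage-free schemes,
\begin{equation}\label{eq:master}
\Ex(w)\asymp\frac1n\sum_{r=1}^ta_r^2+\sum_{s=1}^t\sum_{I,J}w(s,I)\,w(s,J)\,\Gamma(I,J).
\end{equation}
\end{proposition}

\begin{proof}
Let $\eps_r=\bm x_r\bm x_r^T-\Sig$ and $\bar P_s=\sum_Iw(s,I)P_I$. Then $\bm\Xi^w-\bm M=\bm Y+\bm Z+\bm Z'$, where
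\[
\bm Y=\sum_{s,I}w(s,I)\bm M_I-\bm M,\qquad \bm Z=\sum_s\bar P_s(\eps_s),\qquad \bm Z'=\sum_{s,I}w(s,I)\big(P_I(\Sig)-\bm M_I\big).
\]
By convexity and \eqref{eq:eth}, $\E\|\bm Z'\|^2\le C/n$. The $\eps_r$ are martingale differences for the filtration $\mathcal F_r$ generated by $\Sig,\bm x_1,\dots,\bm x_r$, and $\bar P_s$ is $\mathcal F_{s-1}$-measurable. Wick's formula gives, for $s\notin I$,
\begin{equation}\label{eq:wick}
\E\|\eps_s\|^2=n\,\E[\tau(\Sig)^2]+\E\|\Sig\|^2\sim n,\qquad \E\|P_I(\eps_s)\|^2=2\,\E\|P_I(\Sig)\|^2\le C .
\end{equation}

\emph{The term $\bm Y$.} Define
\[
h_r=a_r-\delta_r,\qquad \delta_r=\sum_{(s,I):\,r\in I}w(s,I)\frac{t-|I|}{\nu+|I|}\in\Big[0,\frac{\bar b}{\nu}\Big].
\]
Equation \eqref{eq:post} gives $\bm Y=-(\nu+t)^{-1}\sum_rh_r(\Sig-\Id+\eps_r)$. Therefore
\begin{equation}\label{eq:Y}
\E\|\bm Y\|^2=\frac{(p+o(1))\big(\sum_rh_r\big)^2+(1+o(1))\,n\sum_rh_r^2}{(\nu+t)^2},
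\end{equation}
where the $o(1)$ terms do not depend on $w$. We have $\sum_rh_r=\sum_{s,I} w(s,I)\,\nu(t-|I|)/(\nu+|I|)\asymp\bar b$. We also have $\sum_r\delta_r^2\le C\bar b^2/n$ and $\bar b^2\le t\sum_ra_r^2$. These three facts show that
\[
\E\|\bm Y\|^2\asymp\frac{\bar b^2}{n^2}+\frac1n\sum_rh_r^2\asymp\frac1n\sum_ra_r^2 .
\]

\emph{The term $\bm Z$.} Its summands are orthogonal. Write $\eps_s=\mathcal L(\bm g\bm g^T-\Id)$, where $\bm g$ is standard Gaussian and $\mathcal L(\bm A)=\Sig^{1/2}\bm A\Sig^{1/2}$. On symmetric matrices with the scalar product $\Tr(\bm A\bm B)$, the covariance of $\bm g\bm g^T-\Id$ is twice the identity. Hence
\[
\E\big[\|\bar P_s(\eps_s)\|^2\mid\mathcal F_{s-1}\big]=\frac2n\,\|\bar P_s\mathcal L\|_{\rm HS}^2,
\]
with the Hilbert--Schmidt norm of operators on that space. The singular values of $\mathcal L$ lie between the extreme eigenvalues of $\Sig$, so the right side is of order $\|\bar P_s\|_{\rm HS}^2/n$ when $\mathrm{Sp}(\Sig)\subset[c,C]$. The complementary event is negligible. Indeed, $w_s^2\le\|\bar P_s\|^2_{\rm HS}\le nw_s^2$, and by \eqref{eq:mom}, \eqref{eq:good} and Cauchy--Schwarz the expectation of $1+\lambda_{\max}(\Sig)^2$ on that event is exponentially small. Since the trace of $P_IP_J$ is $\sum_{i,j}(\bm V_I^T\bm V_J)_{ij}^4$, we find that $\E\|\bm Z\|^2$ has the order of the second term of \eqref{eq:master}.

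\emph{The cross term.} Only equal times contribute, and $|h_s|\le C$. Thus
\[
|\E\,\tau(\bm Y\bm Z)|=\frac1{\nu+t}\Big|\sum_{s,I}w(s,I)\,h_s\,\E\|P_I(\eps_s)\|^2\Big|\le\frac Cn .
\]
With \eqref{eq:pyth} and the triangle inequality, this yields
\begin{equation}\label{eq:fine}
\Ex(w)^{1/2}=\big(\E\|\bm Y\|^2+\E\|\bm Z\|^2\big)^{1/2}+O(n^{-1/2}).
\end{equation}
Both $\Ex(w)$ and $\E\|\bm Y\|^2$ are at least $c/n$, so \eqref{eq:master} follows.
\end{proof}

\subsection{Eigenvector overlaps}

To use \eqref{eq:master}, we need the order of $\Gamma$.

\begin{proposition}\label{prop:overlap}
Uniformly over large sets $I$ and $J$,
\[
\Gamma(I,J)\asymp\frac1{1+|I\triangle J|}.
\]
\end{proposition}

The proof uses two lemmas. The first is deterministic and says that a perturbation of small rank mostly mixes eigenvectors with nearby eigenvalues. For an interval $U$, let $3U$ be the interval with the same center and three times the length.

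\begin{lemma}\label{lem:loc}
Let $\bm A,\bm A'$ be symmetric matrices with orthonormal eigenpairs $(\mu_i,\bm v_i)$ and $(\lambda_j,\bm u_j)$. If $\bm A-\bm A'$ has rank at most $d$, then for every bounded interval $U$ of positive length,
\[
\sum_{\mu_i\in U}\ \sum_{\lambda_j\notin3U}(\bm v_i^T\bm u_j)^2\le10\,d .
\]
\end{lemma}

\begin{proof}
Let $U$ have center $e$ and length $\eta$, and put $f(x)=\eta^2/((x-e)^2+\eta^2)=\eta\Imag(x-e-\mathrm i\eta)^{-1}$. By the resolvent identity, $f(\bm A)-f(\bm A')$ has rank at most $2d$. Its operator norm is at most one, since $0\le f\le1$. Hence
\[
\sum_{i,j}(\bm v_i^T\bm u_j)^2\big(f(\mu_i)-f(\lambda_j)\big)^2=\Tr\big[(f(\bm A)-f(\bm A'))^2\big]\le2d .
\]
Now $f\ge4/5$ on $U$, $f\le4/13$ outside $3U$, and $(4/5-4/13)^2>1/5$.
\end{proof}

The second lemma controls the gaps in the spectrum. Fix a large set $I$, let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\bm S_I$, and put
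\[
y_j=\frac{\lambda_j}{\nu+\lambda_j},\qquad \Delta_j=y_{j+1}-y_j,\qquad D(e)=\min_j|y_j-e| .
\]
Let $T=|I|$ and $N=T+t^*$, and define $\phi,\gamma\in(0,\pi/2)$ by $\sin^2\phi=T/N$ and $\sin^2\gamma=n/N$. By Assumption \ref{ass}, the angles $\gamma$, $\phi-\gamma$ and $\pi/2-\phi-\gamma$ are bounded below by a positive constant. Set $y_\pm=\sin^2(\phi\pm\gamma)$ and $\kappa(e)=\min(e-y_-,\,y_+-e)$.

\begin{lemma}\label{lem:gap}
There is a constant $C_0$ such that
\begin{equation}\label{eq:hole}
\E[D(e)^2]\le\frac{C}{n^2\kappa(e)}\qquad\text{whenever }\kappa(e)\ge C_0/n .
\end{equation}
Moreover, for $1\le b\le n^{4/5}$,
\begin{equation}\label{eq:gaps}
\E\sum_{j<n}\min\{b,(n\Delta_j)^{8/3}\}\le Cn .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bm X_I=\Sig^{1/2}\bm G_1$ and $\bm W=\bm G_2\bm G_2^T$, with independent standard Gaussian matrices $\bm G_1,\bm G_2$. The $y_j$ are the eigenvalues of $(\bm G_1\bm G_1^T+\bm G_2\bm G_2^T)^{-1}\bm G_1\bm G_1^T$. In random order, they have the Jacobi density \citep[Section 3.3]{Muirhead}
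\[
\rho(y)\propto\prod_jy_j^{\alpha/2}(1-y_j)^{\nu/2}\prod_{i<j}|y_i-y_j|\quad\text{on }[0,1]^n,\qquad\alpha=T-n-1 .
\]

\emph{Inside the spectrum.} We integrate by parts, as in the derivation of loop equations \citep{Johansson}, with the additional weight $D(e)^2$. Fix $e\in(0,1)$ and put $R_k=\sum_j(y_j-e)^{-k}$ and
\[
f(y)=\frac{y(1-y)}{y-e}=\frac{e(1-e)}{y-e}+(1-2e)-(y-e).
\]
We have
\[
\frac{f(y_i)-f(y_j)}{y_i-y_j}=-\frac{e(1-e)}{(y_i-e)(y_j-e)}-1,\qquad
f(y)\Big(\frac\alpha y-\frac\nu{1-y}\Big)=\frac{\alpha(1-e)-\nu e}{y-e}-\alpha-\nu .
\]
Summing these terms and those containing $f'(y_j)$, then minimizing over $R_1$, gives
\begin{align*}
-\frac2\rho\sum_j\partial_j\big(f(y_j)\rho\big)&=e(1-e)(R_1^2+R_2)-\big(\alpha(1-e)-\nu e\big)R_1+n(T+\nu)\\
&\ge n(T+\nu)-\frac{(\alpha(1-e)-\nu e)^2}{4e(1-e)}=:Q .
\end{align*}
Since $D(e)\le|y_j-e|$, the function $D(e)^2f(y_j)\rho$ is Lipschitz on $[0,1]^n$. It vanishes at $y_j\in\{0,1\}$, so its derivative in $y_j$ has integral zero. If $y_*$ is the point closest to $e$, we obtain
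\[
Q\,\E[D(e)^2]\le2\,\E\sum_jf(y_j)\,\partial_j\big(D(e)^2\big)=4\,\E[y_*(1-y_*)]\le1 .
\]
Uniformly in $e$, the quantity $4e(1-e)Q$ differs by $O(n)$ from
\[
4n(N-n)e(1-e)-\big((T-n)(1-e)-(t^*-n)e\big)^2=N^2(e-y_-)(y_+-e).
\]
This identity holds because both sides have leading coefficient $-N^2$, and take the values $-(T-n)^2$ at $0$ and $-(t^*-n)^2$ at $1$. Thus $Q\ge cn^2\kappa(e)$ when $\kappa(e)\ge C_0/n$, which proves \eqref{eq:hole}.

\emph{The edges.} The row space of $(\bm G_1,\bm G_2)$ is a uniform $n$-dimensional subspace of $\R^T\times\R^{t^*}$. For a unit vector $(\bm z,\bm z')$, write $|\bm z|=\sin\psi$ with $\psi\in[0,\pi/2]$. Then $y_1$ and $y_n$ are the extreme values of $\sin^2\psi$ on this subspace. For $u>0$, apply Theorem \ref{thm:gordon} to $\mathcal K=\{|\psi-\phi|\ge\gamma+u\}$, when this set is not empty. The two blocks of $\bm g_N$ have norms $\sqrt N\sin\phi$ and $\sqrt N\cos\phi$, up to errors that are $O(1)$ in mean. Hence $\E\max_{\mathcal K}\bm g_N^T(\bm z,\bm z')\le\sqrt N\cos(\gamma+u)+C$, while $\E|\bm g_{N-n}|\ge\sqrt N\cos\gamma-C$. The subspace therefore meets $\mathcal K$ with probability at most $Ce^{-cnu^2}$. Integrating over $u$,
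\begin{equation}\label{eq:edge}
\E\big[(y_n-y_+)_++(y_--y_1)_+\big]\le Cn^{-1/2}.
\end{equation}

\emph{The gaps.} Let $\mathcal J=\{e:\kappa(e)\ge C_0/n\}$. Write $\Delta_j=\Delta_j'+\Delta_j''$, where $\Delta'_j$ is the length of $[y_j,y_{j+1}]\cap\mathcal J$. On that interval, $D$ is at least the distance to the endpoints. By \eqref{eq:hole} and Jensen's inequality,
\[
\E\sum_j(n\Delta_j')^{8/3}\le Cn\int_{\mathcal J}\E\big[(nD(e))^{5/3}\big]\,de\le Cn\int_{\mathcal J}\kappa(e)^{-5/6}\,de\le Cn .
\]
For the other part, $\min\{b,(n\Delta''_j)^{8/3}\}\le b^{5/8}n\Delta_j''\le n^{3/2}\Delta''_j$, and $\E\sum_j\Delta_j''\le Cn^{-1/2}$ by \eqref{eq:edge}. Adding the two parts proves \eqref{eq:gaps}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:overlap}]
We may assume $d=|I\triangle J|\ge1$. Note that $d\le2n^{4/5}$. Let $(\mu_i,\bm v_i)$ and $(\lambda_j,\bm u_j)$ be the eigenpairs of $\bm S_I$ and $\bm S_J$, in increasing order, and let $O_{ij}=\bm v_i^T\bm u_j$.

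\medskip\noindent\emph{Lower bound.} The matrices $\Id-\nu(\nu\Id+\bm S_I)^{-1}$ and $\Id-\nu(\nu\Id+\bm S_J)^{-1}$ differ by rank at most $d$. Let $\eta=Kd/n$, with a constant $K$ chosen below. Place at least $c/\eta$ consecutive half-open intervals $U$ of length $\eta$ in the middle half of $[y_-,y_+]$. Let $N_U$ count the eigenvalues of the first matrix in $U$, and $N'_U$ those of the second in $3U$.

The eigenvalues of the first matrix cut $U$ into at most $N_U+1$ pieces, so $\int_UD^2\ge\eta^3/(12(N_U+1)^2)$. By \eqref{eq:hole}, $\E[(N_U+1)^{-2}]\le C/(Kd)^2$. By Markov's inequality, we can fix $K$ so that $N_U\ge20d$ with probability at least $1/2$. Call $U$ \emph{full} when $N_U\ge20d$.

For a full interval, Lemma \ref{lem:loc} shows that the $N_UN_U'$ numbers $O_{ij}^2$ attached to $U\times3U$ have sum at least $N_U-10d\ge N_U/2$. The sum of their squares is then at least $N_U/(4N'_U)\ge5d/N_U'$. Let $F$ be the number of full intervals. Since $\sum_UN_U'\le3n$, Cauchy--Schwarz gives
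\[
\sum_{i,j}O_{ij}^4\ge\frac{5dF^2}{3n}.
\]
As $\E F\ge cn/d$, we conclude that $\Gamma(I,J)\ge c/d$.

\medskip\noindent\emph{Upper bound.} By symmetry, assume $b:=|J\setminus I|\ge d/2$. We have $b\le n^{4/5}$, and we may assume $b\ge200$ because $\Gamma\le1$. Let $\Omega$ be the event on which \eqref{eq:good} holds for both $I$ and $J$. Its complement contributes at most $Ce^{-cn}$ to $\Gamma$. From now on, $T=|J|$, $\bm X=\bm X_J$, and $\bm\pi$ is the $b\times T$ matrix that selects the coordinates in $J\setminus I$. We write $\sv_k$ for the $k$th largest singular value.

\medskip\noindent\emph{Step 1: right singular vectors.} Put $\bm r_j=\bm X^T\bm u_j/\sqrt{\lambda_j}$. The law of $\bm X$ is invariant under right multiplication by orthogonal matrices. Up to signs, the $\bm r_j$ therefore form a uniform orthonormal frame of $\R^T$, independent of $\bm S_J$. For each $j$, fix a block $B_j$ of $50$ consecutive indices containing $j$, and let $\bm R_j$ have columns $\bm r_l$, $l\in B_j$. Define
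\[
g_j=\max_{l\in B_j}|\lambda_l-\lambda_j|,\qquad K_j=\frac bT\,\sv_{50}(\bm\pi\bm R_j)^{-2}.
\]
Up to signs, $\bm R_j$ is distributed as $\bm H(\bm H^T\bm H)^{-1/2}$ for a standard Gaussian $T\times50$ matrix $\bm H$. In this representation,
\[
K_j\le\frac{\Tr(\bm H^T\bm H)}T\cdot b\,\Tr\big[(\bm H^T\bm\pi^T\bm\pi\bm H)^{-1}\big].
\]
The diagonal entries of the last inverse have the law $1/\chi^2_{b-49}$. Both factors have bounded fourth moments, so $\E[K_j^2]\le C$.

On $\Omega$, the map $\lambda\mapsto\lambda/(\nu+\lambda)$ has derivative at least $c/n$ on $[\lambda_1,\lambda_n]$. Hence $g_j$ is at most $Cn$ times the sum of the $49$ gaps $\Delta_l$ of the set $J$ inside $B_j$. Each gap belongs to a bounded number of blocks, and $K_j$ is independent of the gaps. For $\theta_j=C(1+g_j)^2K_j$, with the constant fixed in Step 2, \eqref{eq:gaps} therefore gives
\begin{equation}\label{eq:theta}
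\E\Big[\mathbf 1_\Omega\sum_j\min\{b,\theta_j^{4/3}\}\Big]\le Cn .
\end{equation}

\medskip\noindent\emph{Step 2: one eigenvector and one spectral cell.} We remove one row and use its randomness, as in the delocalization argument of \citet{ESY}. Here only $b$ entries of the row are available. Fix $i$ and an integer $e$, and put
\[
\omega_{ie}=\sum_{j:\,\lambda_j\in[e,e+1)}O_{ij}^2,\qquad\bm\xi=\bm X^T\bm v_i,\qquad\tilde{\bm X}=(\Id-\bm v_i\bm v_i^T)\bm X .
\]
Then $\bm X^T\bm X=\tilde{\bm X}^T\tilde{\bm X}+\bm\xi\bm\xi^T$. Let $\bm G$ and $\tilde{\bm G}$ be the resolvents of $\bm X^T\bm X$ and $\tilde{\bm X}^T\tilde{\bm X}$ at $z=e+\mathrm i$, and let $\Phi=\bm\xi^T\tilde{\bm G}\bm\xi$. Since $\bm\xi=\sum_j\sqrt{\lambda_j}\,O_{ij}\bm r_j$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
\sum_j\frac{\lambda_jO_{ij}^2}{(\lambda_j-e)^2+1}=\Imag\bm\xi^T\bm G\bm\xi=\Imag\frac{\Phi}{1+\Phi}\le\frac1{\Imag\Phi}.
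\end{equation}

Let $\mathcal G_i$ be generated by $\Sig$, $\bm X_I$ and $\tilde{\bm X}$. Given $\Sig$, the columns indexed by $J\setminus I$ are independent of $\bm X_I$. Gaussian conditioning thus gives $\bm\xi=\bm\xi_0+\sigma_i\bm\pi^T\bm\zeta$. Here $\bm\xi_0$ is $\mathcal G_i$-measurable, $\bm\zeta$ is a standard Gaussian vector of $\R^b$ independent of $\mathcal G_i$, and $\sigma_i^2=1/(\bm v_i^T\Sig^{-1}\bm v_i)\ge\lambda_{\min}(\Sig)$. Define
\[
\chi_{ie}=\frac{\Imag\Phi}{\sigma_i^2\,\sv_{49}(\bm\pi\tilde{\bm G})^2}.
\]
We have $\Imag\Phi=\bm\xi^T\tilde{\bm G}\tilde{\bm G}^*\bm\xi$, and the matrix $\tilde{\bm G}\tilde{\bm G}^*$ is real, positive definite and $\mathcal G_i$-measurable. Shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{Anderson}. Given $\mathcal G_i$, the variable $\chi_{ie}$ therefore stochastically dominates a $\chi^2_{49}$ variable. In particular,
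\begin{equation}\label{eq:chi}
\E[\chi_{ie}^{-24}\mid\mathcal G_i]\le1 .
\end{equation}

Suppose that $\lambda_j\in[e,e+1)$. The difference $\bm G-\tilde{\bm G}$ has rank at most one, and $\bm G\bm r_l=\bm r_l/(\lambda_l-z)$. Hence
\[
\sv_{49}(\bm\pi\tilde{\bm G})^2\ge\sv_{50}(\bm\pi\bm G)^2\ge\sv_{50}(\bm\pi\bm G\bm R_j)^2\ge\frac{b}{2TK_j(1+g_j)^2}.
\]
On $\Omega$, the left side of \eqref{eq:SM} is at least $cn\,\omega_{ie}$, and $\sigma_i^2\ge c$. With a suitable constant in $\theta_j$, we obtain on $\Omega$
\begin{equation}\label{eq:point}
b\,\omega_{ie}\le\theta_j/\chi_{ie}\qquad\text{whenever }\lambda_j\in[e,e+1).
\end{equation}

\medskip\noindent\emph{Step 3: summation.} A union bound over $\chi_{ie}$ would not give the exact order. We use instead the fact that only about $b$ cells matter for each $i$. Let $\ell_{ie}=1+|\mu_i-e|/b$ and $x=b\,\omega_{ie}\le b$. Work on $\Omega$ and take $\lambda_j\in[e,e+1)$. If $x>\theta_j^{4/3}$, then \eqref{eq:point} gives $x\chi_{ie}<x^{3/4}$, that is, $x<\chi_{ie}^{-4}$. In every case,
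\[
b\,O_{ij}^2\le x\le\ell_{ie}^{1/2}+\min\{b,\theta_j^{4/3}\}+x\,\mathbf 1\{\ell_{ie}^{1/2}<x<\chi_{ie}^{-4}\}.
\]
On the event in the indicator, $x^2\le x^6\ell_{ie}^{-2}\le\chi_{ie}^{-24}\ell_{ie}^{-2}$. Multiply by $O_{ij}^2$ and sum, using $\sum_iO_{ij}^2=1$:
\begin{equation}\label{eq:three}
b\sum_{i,j}O_{ij}^4\le\sum_{i,j}O_{ij}^2\Big(2+\frac{|\mu_i-\lambda_j|}b\Big)^{1/2}+\sum_j\min\{b,\theta_j^{4/3}\}+\frac1b\sum_{i}\sum_{e\in\mathbb Z}\chi_{ie}^{-24}\ell_{ie}^{-2}.
\end{equation}

For the first term, cover $[0,Cn]$ by intervals of length $\eta$ and apply Lemma \ref{lem:loc} to $\bm S_I$ and $\bm S_J$. The sum of $O_{ij}^2$ over $|\mu_i-\lambda_j|>2\eta$ is at most $Cbn/\eta$. This holds for all $\eta>0$, because the sum is empty when $\eta>Cn$. Taking $\eta=2^kb$ for $k\ge0$ bounds the first term by $Cn\sum_{k\ge0}2^{-k/2}\le Cn$.

The second term is controlled by \eqref{eq:theta}. In the third, $\ell_{ie}$ is $\mathcal G_i$-measurable and $\sum_e\ell_{ie}^{-2}\le Cb$, so its expectation is at most $Cn$ by \eqref{eq:chi}. Thus \eqref{eq:three} gives $\Gamma(I,J)\le C/b\le C/d$.
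\end{proof}

\subsection{Optimal split}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following statements hold.
\begin{enumerate}
\item[(i)] The minimum of $\Ex(w)$ over all leakage-free schemes is of order $n^{-4/5}$.
\item[(ii)] More generally, over leakage-free schemes with at most $L$ train sets per test observation, and uniformly in the integer $L\ge1$,
\[
\min_w\Ex(w)\asymp\frac1{\sqrt{nL}}+\frac1{n^{4/5}} .
\]
\item[(iii)] Over leakage-free schemes whose train sets are intervals of $[t]$, the minimum is of order $n^{-2/3}$.
\end{enumerate}
Each order is attained by an equally weighted average of holdout estimators that share one test set.
\end{theorem}

\begin{proof}
Statement (i) is the case $L=2^t$ of (ii).

\medskip\noindent\emph{Lower bounds.} Write $\Ex=\Ex(w)$. We may assume $\Ex\le n^{-1/2}$, since otherwise there is nothing to prove. Let $A=\sum_ra_r^2$. By \eqref{eq:causal} and \eqref{eq:master}, $1\le A\le Cn\Ex$. Put $m=\lceil4A\rceil$, so that $m\le Cn\Ex$ and $m<t$.

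The pairs with $s>t-m$ have total weight at least $1/2$. Otherwise \eqref{eq:causal} would give $a_r>1/2$ for the last $m$ indices, and hence $A>m/4$. There are at most $mL$ such pairs with positive weight. Keeping only the terms $I=J$ in \eqref{eq:master}, we get $\Ex\ge c/(mL)\ge c/(n\Ex L)$. This proves $\Ex\ge c(nL)^{-1/2}$.

Next, suppose that $1\le b\le n^{4/5}$ and that the pairs with $t-|I|>b$ have total weight at most $1/4$. Then the pairs with $s>t-m$ and $t-|I|\le b$ have total weight at least $1/4$. Any two of their train sets have $\Gamma\ge c/b$ by Proposition \ref{prop:overlap}. All terms of \eqref{eq:master} are non-negative, so
\begin{equation}\label{eq:lb}
\Ex\ge\frac cb\sum_{s>t-m}\Big(\sum_{I:\,t-|I|\le b}w(s,I)\Big)^2\ge\frac c{mb}\ge\frac{c}{n\Ex b}.
\end{equation}
By Markov's inequality, we may always take $b=4\bar b\le4\sqrt{tA}\le Cn\sqrt\Ex$, which is $O(n^{3/4})$. Then \eqref{eq:lb} gives $\Ex^{5/2}\ge cn^{-2}$, that is, $\Ex\ge cn^{-4/5}$.

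For intervals, let $k=\lceil64A\rceil$. An interval with $t-|I|>2k$ misses all of the first $k$ indices or all of the last $k$. If the pairs of either kind had total weight above $1/8$, we would have $A>k/64$. We may therefore take $b=2k\le Cn\Ex$ in \eqref{eq:lb}, which gives $\Ex\ge cn^{-2/3}$.

\medskip\noindent\emph{Upper bound in (ii).} It suffices to treat $L\le n^{3/5}$. Let $m=\lceil\sqrt{n/L}\,\rceil$. We construct $L$ nearly disjoint sets of $L$ observations. Choose a prime $\ell\in[n/(4L),n/(2L)]$, and label the first $L\ell$ observations by $[L]\times\mathbb F_\ell$. Since $\ell^2\ge L$, there are $L$ distinct affine maps $f_1,\dots,f_L$ from $\mathbb F_\ell$ to itself. Put
\[
H_l=\{(i,f_l(i\bmod\ell)):i\in[L]\},\qquad I_l=[t-m]\setminus H_l .
\]
Two distinct affine maps agree at one point at most. For $l\ne l'$, we thus have $|H_l\cap H_{l'}|\le1+L/\ell\le1+4L^2/n$ and $1+|I_l\triangle I_{l'}|\ge L/2$. The sets $I_l$ are large. Consider the estimator
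\[
\bm\Xi^w=\frac1L\sum_{l=1}^LP_{I_l}\Big(\frac1m\sum_{s>t-m}\bm x_s\bm x_s^T\Big).
\]
Its omission weights satisfy $\sum_ra_r^2=m+L^{-2}\sum_{l,l'}|H_l\cap H_{l'}|\le m+2+4L^2/n$. Propositions \ref{prop:error} and \ref{prop:overlap} give
\begin{equation}\label{eq:tradeoff}
\Ex(w)\le C\Big(\frac mn+\frac{L^2}{n^2}+\frac1{mL}\Big)\le\frac C{\sqrt{nL}} .
\end{equation}

\medskip\noindent\emph{Upper bound in (iii).} Let $m=\lceil n^{1/3}\rceil$. Test each of the last $m$ observations against the $m^2$ intervals $\{1+i,\dots,t-m-j\}$, $0\le i,j<m$, with equal weights. At most $3m$ of the $a_r$ are non-zero, so
\[
\Ex(w)\le\frac{Cm}n+\frac C{m^5}\sum_{i,j,i',j'}\frac1{1+|i-i'|+|j-j'|}\le C\Big(\frac mn+\frac1{m^2}\Big)\le Cn^{-2/3}.\qedhere
\]
\end{proof}

For $L=1$ the optimal constant can also be found. Define
\[
\beta=\frac{pq}{p+q},\qquad\sigma^2=2\Big(1+\frac{p^2}{p+q}\Big),\qquad m_{\rm opt}=\frac\sigma\beta\sqrt n .
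\]
The ratio $t/m_{\rm opt}$ is asymptotic to the optimal ratio $k_{\rm opt}$ of \citet{LBP}.

\begin{theorem}\label{thm:two}
Under Assumption \ref{ass}, the minimum of $\Ex(w)$ over leakage-free schemes with at most one train set per test observation is $(1+o(1))\,\beta\sigma/\sqrt n$. This is asymptotically half the excess error of the best holdout. It is attained asymptotically by the train sets $I_s=[s-1]$ with weights $w_s\propto\exp(s/m_{\rm opt})$.
\end{theorem}

\begin{proof}
Let $I_s$ be the train set of $s$. By \eqref{eq:wick}, $\E\|\bm Z\|^2=2\sum_sw_s^2\,\E\|P_{I_s}(\Sig)\|^2$. By \eqref{eq:post}, \eqref{eq:eth} and \eqref{eq:wick}, uniformly over large sets $I$,
\begin{equation}\label{eq:sigma}
2\,\E\|P_I(\Sig)\|^2=2+2\,\frac{p|I|^2+n|I|}{(\nu+|I|)^2}+o(1)=\sigma^2+o(1).
\end{equation}
Also, $n/(\nu+t)\to\beta$.

\medskip\noindent\emph{Lower bound.} We may assume $\Ex(w)\le2\beta\sigma/\sqrt n$. Then $\bar b\le Cn^{3/4}$ by \eqref{eq:master}. Thus $\bar b/\nu=o(1)$, and the indices $s$ whose train set is not large have total weight $o(1)$. Define
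\[
\varphi_r=\Big(\sum_{s\le r,\ I_s\text{ large}}w_s-\frac{\bar b}\nu\Big)_+ .
\]
Then $\varphi_0=0$ and $\varphi_t=1-o(1)$, and \eqref{eq:causal} gives $|h_r|\ge\varphi_r$. The increment $\varphi_r-\varphi_{r-1}$ lies in $[0,w_r]$, and it vanishes unless $I_r$ is large. From \eqref{eq:Y} and \eqref{eq:sigma},
\[
\E\|\bm Y\|^2+\E\|\bm Z\|^2\ge(1-o(1))\sum_r\Big(\frac{\beta^2}n\varphi_r^2+\sigma^2(\varphi_r-\varphi_{r-1})^2\Big).
\]
Each summand is at least $2\beta\sigma n^{-1/2}\varphi_r(\varphi_r-\varphi_{r-1})\ge\beta\sigma n^{-1/2}(\varphi_r^2-\varphi_{r-1}^2)$. The sum telescopes, and \eqref{eq:fine} gives the lower bound.

\medskip\noindent\emph{Attainment.} For the exponential weights, and for a holdout with $m\asymp\sqrt n$, we have $\bar b=O(\sqrt n)$. Hence $\sum_r\delta_r^2=O(1)$ and $(\sum_rh_r)^2=O(n)$. In both cases, train sets that are not large have total weight at most $C\exp(-cn^{3/10})$. Equations \eqref{eq:Y}, \eqref{eq:fine} and \eqref{eq:sigma} then give
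\[
\Ex(w)\sim\frac{\beta^2}n\sum_ra_r^2+\sigma^2\sum_sw_s^2 .
\]
For the exponential weights, the two sums are asymptotic to $m_{\rm opt}/2$ and $1/(2m_{\rm opt})$, so $\Ex(w)\sim\beta\sigma/\sqrt n$. For the holdout they equal $m$ and $1/m$. By \eqref{eq:master}, the best holdout has $m\asymp\sqrt n$. Its excess error is therefore asymptotic to $\min_m(\beta^2m/n+\sigma^2/m)\sim2\beta\sigma/\sqrt n$, in agreement with \citet{LBP}.
\end{proof}

\section{Conclusion}

For Gaussian data with a white inverse Wishart population matrix and $q<1$, averaging leakage-free holdouts lowers the excess error from order $n^{-1/2}$ to order $n^{-4/5}$, and no convex combination with fixed weights does better. The three terms of \eqref{eq:tradeoff} explain the exponent. The last $m$ observations cost $m/n$, because they enter no train set. Omitting $L$ earlier observations from each train set costs only $L^2/n^2$, because different train sets omit different ones. In return, these omissions divide the test noise by $L$.

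The lower bounds also show what an optimal scheme must do. It must put at least half of its weight on the last $O(n^{1/5})$ observations, and it must use at least $cn^{3/5}$ train sets. Moving a single split forward in time can at best halve the excess error.

We have not identified the constants in front of $n^{-2/3}$ and $n^{-4/5}$. The lower bounds do not cover signed or data-dependent weights, nor procedures that smooth the validated eigenvalues or average them by rank. The inverse Wishart law enters mainly through the linear posterior mean \eqref{eq:post}, the estimate \eqref{eq:eth} and Lemma \ref{lem:gap}. Whether the same exponents hold for other population spectra remains open.

\end{document}
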